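\documentclass[letterpaper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rmark}{Remark}

\newcommand\RE{\mathbb{R}}
\newcommand\rd{\mathrm{d}}
\newcommand\ru{\mathrm{u}}
\newcommand\rv{\mathrm{v}}
\newcommand\cB{\mathcal{B}}
\newcommand\cD{\mathcal{D}}
\DeclareMathOperator{\convex}{conv}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Robust Output Regulation \\
of Strictly Passive Linear Systems \\
with Multivalued Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Miranda and Casta\~nos on multivalued control is revisited
in this note. It states that a subdifferential feedback brings the output
of a strictly passive linear plant, with positive definite feedthrough,
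exactly to a set point in finite time, provided that the nominal
equilibrium satisfies a strict inequality and the varying part of the
disturbance is small enough. We give a short proof in which the state is
compared with a solution of the zero dynamics driven by the same
disturbance, so that the disturbance cancels. The proof also gives the
supremum of the admissible disturbance amplitudes, which exceeds the
original bound.
\end{abstract}

\section{Introduction}

A passive linear plant in feedback with a monotone multivalued map is a
standard model in nonsmooth mechanics and circuit theory, and its
solutions are well understood~\cite{brogliato2020,camlibel2016}. The
multivalued map can also serve as a controller. It can take many values
at a single output, and this freedom lets it absorb a disturbance while
the output stays fixed.

Miranda and Casta\~nos~\cite[Theorem~1]{miranda2014} used this mechanism
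to obtain exact regulation in finite time under unmatched
disturbances.\footnote{A journal version appeared as~\cite{miranda2017}.
We have not consulted it, and all comparisons refer to~\cite{miranda2014}.
We know of no proof of the theorem by other authors.} Their proof moves
the storage function to the nominal equilibrium by energy shaping. It
uses uniqueness for a hemivariational inequality to identify a half-space
on which the output is regulated, and a separate computation to find the
sign of the supplied power. A congruence transformation, a weighted Young
inequality and eigenvalue estimates then produce an attractive invariant
ellipsoid inside the half-space.

The contribution of this note is a proof that replaces these steps by one
convexity inequality, used twice. We measure the state from the
trajectory that the plant would follow, under the same disturbance, if its
output were regulated from the start. That trajectory solves a linear
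equation, and the error equation contains no disturbance. The first use
of the inequality shows that the error decays, and the second shows that
the output reaches the set point. The hypotheses are those
of~\cite{miranda2014}, except that larger disturbances are allowed.

The ingredients have a long history. Comparing two equally forced
solutions of a Lur'e system through a quadratic form goes back to
Yakubovich~\cite{yakubovich1964}. See~\cite{leine2008} for monotone
inclusions, and~\cite{tanwani2018} for a related passivity argument in the
asymptotic regulation of variational inequalities. Finite-time convergence
caused by a force in the interior of a subdifferential is known from dry
friction~\cite{adly2006}, also under weak forcing~\cite{diaz2007}. The
expression of a peak gain as the integral of the norm of an impulse
response is classical~\cite{desoer1975}.

Section~\ref{sec:problem} describes the closed loop and checks that it is
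well-posed. Section~\ref{sec:main} contains the theorem and its proof.
Section~\ref{sec:bound} shows that our disturbance bound covers the
original one and cannot be enlarged, and Section~\ref{sec:conclusions}
concludes.

\subsection{Notation and basic facts}

We write $\langle \cdot, \cdot \rangle$ and $\| \cdot \|$ for the Euclidean
product and norm, and $\| w \|_P^2 = w^\top P w$ when $P = P^\top > 0$. The
indicator $\psi_S$ equals $0$ on the set $S$ and $+\infty$ elsewhere, and
$\partial$ denotes the subdifferential of convex analysis. The difference
quotients of a convex function $\varphi$ are monotone, so its directional
derivative at a point $w$ where it is finite satisfies
\begin{equation} \label{eq:dir}
 \cD\varphi(w,d)
 = \lim_{s \downarrow 0} \frac{\varphi(w + s d) - \varphi(w)}{s}
 = \inf_{s > 0} \frac{\varphi(w + s d) - \varphi(w)}{s} \;.
\end{equation}

\section{The regulation problem} \label{sec:problem}

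The closed loop studied in~\cite{miranda2014} is
\begin{subequations} \label{eq:loop}
\begin{align}
 \dot{x} &= A x - B_\ru u + B_\rv (v^+ + \nu) \;, \label{eq:state} \\
 y &= C x - D u \;, \label{eq:output} \\
 u &\in \partial \Phi(y) \;, \label{eq:control}
\end{align}
\end{subequations}
with $x \in \RE^n$ and $u, y \in \RE^m$. The disturbance has a constant
part $v^+$ and a bounded measurable part $\nu(t)$. In a solution, $x$ is
locally absolutely continuous, \eqref{eq:state} holds almost everywhere,
and the other two relations hold for all $t \geq 0$. The goal is to have
$y(t) = y_\rd$ from some finite time on, for a given $y_\rd \in \RE^m$.

\begin{assumption}[Strict passivity] \label{ass:pass}
For some $P = P^\top > 0$,
\begin{displaymath}
 M := \begin{bmatrix}
  P A + A^\top P & P B_\ru - C^\top \\
  B_\ru^\top P - C & -(D + D^\top)
 \end{bmatrix} < 0 \;.
\end{displaymath}
\end{assumption}

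In particular $D + D^\top > 0$, so $D$ is invertible. Fix $\alpha > 0$ with
$M \leq -2\alpha \diag(P,0)$. Evaluating both quadratic forms at
$(\tilde{x}, -\eta)$ gives
\begin{equation} \label{eq:pass}
 \langle P \tilde{x}, A \tilde{x} - B_\ru \eta \rangle
 \leq -\alpha \| \tilde{x} \|_P^2
      - \langle \eta, C \tilde{x} - D \eta \rangle
 \quad \text{for all } \tilde{x} \in \RE^n ,\ \eta \in \RE^m \;.
\end{equation}
For $\eta = D^{-1} C \tilde{x}$ the last term vanishes, which shows that
$A_0 := A - B_\ru D^{-1} C$ is Hurwitz.

\subsection{The multivalued controller}

The family of controllers is the one in~\cite{miranda2014}.

\begin{assumption} \label{ass:ctrl}
$\Phi = \varphi + \psi_S$, where $S = \convex\{0, y_\rd\}$ and
$\varphi : \RE^m \to \RE \cup \{+\infty\}$ is convex, lower semicontinuous
and finite on $S$.
\end{assumption}

Thus~\eqref{eq:control} means that
\begin{equation} \label{eq:vi}
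 y \in S \quad \text{and} \quad
 \langle u, y - \sigma \rangle \geq \varphi(y) - \varphi(\sigma)
 \quad \text{for all } \sigma \in S \;.
\end{equation}
This law involves neither the state nor the plant matrices. It is called
\emph{passive} if~\eqref{eq:vi} implies $\langle u, y \rangle \geq 0$.

\subsection{Well-posedness}

The proof in Section~\ref{sec:main} applies to any solution. For
completeness, we check that there is exactly one for each initial state.

Given $x$, let $y$ minimize the lower semicontinuous function
$\varphi(\sigma) + \langle D^{-1}(\frac12 \sigma - C x), \sigma \rangle$
over the compact set $S$. For $\sigma \in S$ we have
$\langle D^{-1} y, \sigma \rangle = \langle D^{-1} \sigma, y \rangle$,
because $y$ and $\sigma$ are collinear. Comparing $y$ with
$y + s(\sigma - y)$, using convexity and letting $s \downarrow 0$, we
therefore get~\eqref{eq:vi} with $u = D^{-1}(C x - y)$.

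If $(u,y)$ and $(u',y')$ solve~\eqref{eq:output}--\eqref{eq:control} at
the states $x$ and $x'$, adding the two instances of~\eqref{eq:vi} gives
$\langle u - u', y - y' \rangle \geq 0$, that is,
\begin{displaymath}
 \langle u - u', D(u - u') \rangle \leq \langle u - u', C(x - x') \rangle \;.
\end{displaymath}
Hence $u$ is a single-valued, globally Lipschitz function of $x$,
and~\eqref{eq:state} has a unique solution on $[0,\infty)$ for every $x(0)$.

\section{Exact output regulation in finite time} \label{sec:main}

At a state $p$, the input that produces the output $y_\rd$ is
\begin{displaymath}
 u_\rd(p) = D^{-1}(C p - y_\rd) \;.
\end{displaymath}
Since $A_0$ is invertible, there is a unique nominal equilibrium $x_*$,
defined by
\begin{displaymath}
 0 = A x_* - B_\ru u_\rd(x_*) + B_\rv v^+ \;.
\end{displaymath}
Define the \emph{margin} of a state $p$ as
\begin{displaymath}
 \mu(p) = \cD\varphi(y_\rd, -y_\rd) + \langle u_\rd(p), y_\rd \rangle \;,
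\end{displaymath}
and put
\begin{displaymath}
 c = C^\top D^{-\top} y_\rd \;, \qquad
 h(t) = B_\rv^\top e^{A_0^\top t} c \;, \qquad
 g = \int_0^\infty \| h(t) \| \, dt < \infty \;.
\end{displaymath}

\begin{theorem}[Main result] \label{th:main}
Let Assumptions~\ref{ass:pass} and~\ref{ass:ctrl} hold, and suppose that
\begin{equation} \label{eq:cond}
 \langle D^{-1}(y_\rd - C x_*), y_\rd \rangle < \cD\varphi(y_\rd, -y_\rd) \;,
\end{equation}
that is, $\mu(x_*) > 0$. Take any $\cB$ with
\begin{displaymath}
 0 < \cB < \cB_* := \mu(x_*)/g \qquad (\cB_* = +\infty \text{ if } g = 0) \;.
\end{displaymath}
If $\| \nu(t) \| \leq \cB$ for all $t$, then for every solution
of~\eqref{eq:loop} there is a finite $t^*$ such that $y(t) = y_\rd$ for all
$t \geq t^*$. Moreover, the family of controllers has passive members,
including all those with $\varphi \geq \varphi(0)$ on $S$, such as
$\varphi = 0$.
\end{theorem}

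\begin{proof}
The number $\cD\varphi(y_\rd,-y_\rd)$ is finite, by~\eqref{eq:cond} and
by~\eqref{eq:dir} with $s = 1$. So $\mu$ is affine, with gradient $c$.

At any instant $y = y_\rd - s y_\rd$ for some $s \in [0,1]$.
By~\eqref{eq:vi} and~\eqref{eq:dir},
$\langle u, y - y_\rd \rangle \geq \varphi(y) - \varphi(y_\rd)
\geq s \, \cD\varphi(y_\rd,-y_\rd)$. Adding
$s \langle u_\rd(p), y_\rd \rangle$ to both sides yields
\begin{equation} \label{eq:key}
 \langle u - u_\rd(p), y - y_\rd \rangle \geq s \, \mu(p) \geq 0
 \quad \text{for every $p$ with } \mu(p) \geq 0 \;.
\end{equation}

Let $\xi$ solve the disturbed zero dynamics
\begin{equation} \label{eq:zero}
 \dot{\xi} = A \xi - B_\ru u_\rd(\xi) + B_\rv (v^+ + \nu)
 = A_0 (\xi - x_*) + B_\rv \nu
\end{equation}
with $\xi(0) = x_*$. By variation of constants,
\begin{equation} \label{eq:margin}
 \mu(\xi(t)) = \mu(x_*) + \int_0^t \langle h(\tau), \nu(t - \tau) \rangle \, d\tau
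 \geq \mu(x_*) - g \cB =: \varepsilon > 0 \;.
\end{equation}

First take $p = \xi(t)$ in~\eqref{eq:key}. The differences
$\tilde{x} = x - \xi$ and $\eta = u - u_\rd(\xi)$ satisfy
\begin{displaymath}
 \dot{\tilde{x}} = A \tilde{x} - B_\ru \eta \;, \qquad
 \langle \eta, C \tilde{x} - D \eta \rangle
 = \langle \eta, y - y_\rd \rangle \geq 0 \;.
\end{displaymath}
Thus~\eqref{eq:pass} gives
$\frac{d}{dt} \| \tilde{x} \|_P^2 \leq -2\alpha \| \tilde{x} \|_P^2$ almost
everywhere, and $\tilde{x} \to 0$. Consequently there is a finite $t^*$ with
\begin{equation} \label{eq:enter}
 \mu(x(t)) \geq \varepsilon + \langle c, \tilde{x}(t) \rangle \geq 0
 \quad \text{for all } t \geq t^* \;.
\end{equation}

Now take $p = x(t)$ in~\eqref{eq:key}, for $t \geq t^*$. With
$w = u - u_\rd(x)$ we have $y - y_\rd = -D w$, so
$\langle w, D w \rangle \leq 0$. Hence $w = 0$ and $y = y_\rd$.

Finally, $\sigma = 0$ in~\eqref{eq:vi} gives
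$\langle u, y \rangle \geq \varphi(y) - \varphi(0)$, which proves the claim
about passivity.
\end{proof}

\begin{rmark}
The half-space $\{ \mu \geq 0 \}$, the case $p = x_*$ of~\eqref{eq:key} and
the last sentence of the proof come from~\cite{miranda2014}. The
simplification lies in leaving $p$ free and choosing it to be $\xi(t)$ and
then $x(t)$.
\end{rmark}

\begin{rmark}
Since $|\langle c, \tilde{x}(t) \rangle| \leq
e^{-\alpha t} \| c \|_{P^{-1}} \| x(0) - x_* \|_P$, in~\eqref{eq:enter} one
can take
\begin{displaymath}
 t^* = \frac{1}{\alpha} \log \max \left\{ 1,\
 \frac{\| c \|_{P^{-1}} \| x(0) - x_* \|_P}{\mu(x_*) - g \cB} \right\} \;,
\end{displaymath}
the same time for all admissible disturbances.
\end{rmark}

\begin{rmark}
As in~\cite{miranda2014}, the regulation claim for a passive member is
subject to~\eqref{eq:cond}. If some passive member
satisfies~\eqref{eq:cond}, then so does $\varphi = 0$. Indeed,
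\eqref{eq:cond} forces $y_\rd \neq 0$, so there is a $u$ with
$\langle u, y_\rd \rangle = -\cD\varphi(y_\rd,-y_\rd)$. It lies in
$\partial\Phi(y_\rd)$ by~\eqref{eq:dir}, and passivity gives
$\cD\varphi(y_\rd,-y_\rd) \leq 0$.
\end{rmark}

\section{The disturbance bound and an example} \label{sec:bound}

\subsection{Comparison and sharpness}

Nothing in this section is needed for Theorem~\ref{th:main}. Its purpose
is to confirm that the shorter proof loses nothing in the constant. For
$B_\rv \neq 0$, the bound obtained in the proof
of~\cite[Theorem~1]{miranda2014} is
\begin{displaymath}
 \cB_0 = \sqrt{\frac{a \delta}{2 b}} \;, \qquad
 a = \frac{\lambda_{\min}(R_\Lambda)}{\lambda_{\max}(P)} \;, \qquad
 b = \lambda_{\max}(B_\rv^\top P \Lambda^{-1} P B_\rv) \;.
\end{displaymath}
Here $\delta > 0$ is such that $\mu(p) \geq 0$ whenever
$\| p - x_* \|_P^2 \leq \delta$. The matrices $\Lambda$ and $R_\Lambda$ are
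symmetric and positive definite, and the upper left block of $R_\Lambda$ is
$-(P A_0 + A_0^\top P + \Lambda)$. We use no other property of these objects.

\begin{theorem} \label{th:sharp}
Let Assumptions~\ref{ass:pass} and~\ref{ass:ctrl} and
condition~\eqref{eq:cond} hold, with $B_\rv \neq 0$.
\begin{enumerate}
\item[(i)] For all $P$, $\delta$, $\Lambda$, $R_\Lambda$ as above,
$\sqrt{2} \, \cB_0 \leq \cB_*$. In particular, Theorem~\ref{th:main} applies
with $\cB = \cB_0$.
\item[(ii)] If $\cB > \cB_*$, there is a measurable $\nu$ with
$\| \nu(t) \| \leq \cB$ for which no solution of~\eqref{eq:loop} has
$y(t) = y_\rd$ for all large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\cB, T > 0$, let $\nu$ be $T$-periodic with
$\nu(T - \tau) = -\cB h(\tau) / \| h(\tau) \|$ for $0 \leq \tau < T$, the
value being $0$ where $h(\tau) = 0$. Let $\xi$ solve~\eqref{eq:zero} with
$\xi(0) = x_*$. The equality in~\eqref{eq:margin} holds for this $\nu$ too.

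(i) Take $\cB = \sqrt{2} \, \cB_0$, and put $\zeta = \xi - x_*$ and
$V = \| \zeta \|_P^2$. Young's inequality gives
$2 \zeta^\top P B_\rv \nu \leq \zeta^\top \Lambda \zeta + b \| \nu \|^2$, so
\begin{displaymath}
 \dot{V} \leq \zeta^\top (P A_0 + A_0^\top P + \Lambda) \zeta + b \cB^2
 \leq a (\delta - V) \;.
\end{displaymath}
As $V(0) = 0$, we have $V \leq \delta$ at all times. Therefore
\begin{displaymath}
 0 \leq \mu(\xi(T)) = \mu(x_*) - \cB \int_0^T \| h(\tau) \| \, d\tau \;,
\end{displaymath}
and letting $T \to \infty$ gives $\cB \leq \cB_*$.

(ii) For every integer $k \geq 1$,
\begin{displaymath}
 \mu(\xi(kT)) \leq \mu(x_*) - \cB \int_0^T \| h(\tau) \| \, d\tau
 + \cB \int_T^\infty \| h(\tau) \| \, d\tau \;.
\end{displaymath}
Since $g \cB > \mu(x_*)$, we can fix $T$ so that the right-hand side is
negative. Suppose that $y = y_\rd$ for all large $t$. For those $t$ we have
$u = u_\rd(x)$, so $x$ also solves~\eqref{eq:zero}. Hence $x - \xi \to 0$,
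and $\mu(x(kT)) < 0$ for large $k$. On the other hand, take $y = y_\rd$ and
$\sigma = (1 - s) y_\rd$ in~\eqref{eq:vi}, divide by $s$ and let
$s \downarrow 0$. This gives $\mu(x(t)) \geq 0$ for all large $t$, a
contradiction.
\end{proof}

\subsection{Example}

Let $n = m = 1$, $A = -1$, $B_\ru = B_\rv = C = D = 1$, $\varphi = 0$ and
$0 < y_\rd < v^+$. Assumption~\ref{ass:pass} holds with $P = 1$, and
\begin{displaymath}
 x_* = \frac{v^+ + y_\rd}{2} \;, \qquad
 \mu(x_*) = \frac{y_\rd (v^+ - y_\rd)}{2} \;, \qquad
 h(t) = y_\rd e^{-2t} \;.
\end{displaymath}
Thus $\cB_* = v^+ - y_\rd$. For $\nu \equiv -\cB_*$ and $x(0) = 0$, the
solution is $u = 0$ and $y = x = (1 - e^{-t}) y_\rd$, which never reaches
$y_\rd$. So the strict inequality $\cB < \cB_*$ in Theorem~\ref{th:main}
cannot in general be relaxed to $\cB \leq \cB_*$.

\section{Conclusions} \label{sec:conclusions}

The regulation theorem of Miranda and Casta\~nos follows from the
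passivity inequality~\eqref{eq:pass} and the convexity
inequality~\eqref{eq:key}, once the disturbed zero dynamics is taken as
the reference. The disturbance then enters only through the scalar
convolution~\eqref{eq:margin}. Under the hypotheses of that theorem, this
convolution also identifies $\cB_*$ as the supremum of the amplitudes for
which every disturbance is rejected in finite time.

Like the original, the argument depends on $D + D^\top > 0$ and does not
cover plants without feedthrough.

\begin{thebibliography}{99}

\bibitem{adly2006}
S.~Adly, H.~Attouch, and A.~Cabot.
Finite time stabilization of nonlinear oscillators subject to dry friction.
In \emph{Nonsmooth Mechanics and Analysis}. Springer, 2006.

\bibitem{brogliato2020}
B.~Brogliato and A.~Tanwani.
Dynamical systems coupled with monotone set-valued operators: Formalisms,
applications, well-posedness, and stability.
\emph{SIAM Review}, 62(1):3--129, 2020.

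\bibitem{camlibel2016}
M.~K. Camlibel and J.~M. Schumacher.
Linear passive systems and maximal monotone mappings.
\emph{Mathematical Programming}, 157(2):397--420, 2016.

\bibitem{desoer1975}
C.~A. Desoer and M.~Vidyasagar.
\emph{Feedback Systems: Input-Output Properties}.
Academic Press, 1975.

\bibitem{diaz2007}
J.~I. D\'{\i}az and G.~Hetzer.
Asymptotic behavior of a weakly forced dry friction oscillator.
\emph{Electronic Journal of Differential Equations}, Conference 16:95--102,
2007.

\bibitem{leine2008}
R.~I. Leine and N.~van~de Wouw.
\emph{Stability and Convergence of Mechanical Systems with Unilateral
Constraints}. Springer, 2008.

\bibitem{miranda2014}
F.~A. Miranda and F.~Casta\~nos.
Robust output regulation of linear passive systems with multivalued upper
semicontinuous controls. arXiv:1412.2064, 2014.

\bibitem{miranda2017}
F.~A. Miranda-Villatoro and F.~Casta\~nos.
Robust output regulation of strongly passive linear systems with
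multivalued maximally monotone controls.
\emph{IEEE Transactions on Automatic Control}, 62(1), 2017.

\bibitem{tanwani2018}
A.~Tanwani, B.~Brogliato, and C.~Prieur.
Well-posedness and output regulation for implicit time-varying evolution
variational inequalities.
\emph{SIAM Journal on Control and Optimization}, 56(2), 2018.
arXiv:1609.01152.

\bibitem{yakubovich1964}
V.~A. Yakubovich.
The matrix-inequality method in the theory of the stability of nonlinear
control systems. I. The absolute stability of forced vibrations.
\emph{Automation and Remote Control}, 25(7), 1964.

\end{thebibliography}

\end{document}
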